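\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{Discarding principal components of the noise to attain optimal average-case convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The right hand side of a mildly ill-posed linear equation is measured repeatedly, with independent centred errors of a common unknown distribution. Rates better than the deterministic ones are known if the error variances decay like $j^{-p}$ along the singular vectors of the operator. We ask what is gained if the eigenvalues of the error covariance decay faster, like $j^{-r}$, with no further condition on its eigenvectors. In the worst case over a source set nothing is gained. For a random solution with uncorrelated coefficients, independent of the errors, and for errors with bounded kurtosis in every direction, we determine the exact order of the optimal mean squared error, with known and with unknown covariance. Except in an explicit range of low smoothness, it is smaller by a power of the sample size whenever $r>p$. A method that needs only the data and the singular value decomposition attains this order up to an iterated logarithm, outside an event of vanishing probability.
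\end{abstract}

\section{Introduction}

Let $K:\mathcal X\to\mathcal Y$ be a compact operator with dense range between real Hilbert spaces. Its singular value decomposition $(\sigma_j,u_j,v_j)_{j\in\N}$, with $Kv_j=\sigma_ju_j$, is assumed to be known and to satisfy $\sigma_j^2\asymp j^{-q}$ for some $q>0$. We want to recover $\hat x$ from $n$ measurements
\[
Y_i=\hat y+Z_i,\qquad \hat y=K\hat x,\qquad i=1,\dots,n,
\]
where the $Z_i$ are i.i.d.\ centred elements of $\mathcal Y$ with an unknown law and covariance operator $C$.

Harrach, Jahn and Potthast \cite{HJP} applied the discrepancy principle to the sample mean $\bar Y_n$. For a solution of smoothness $\nu$ this gives essentially the deterministic rate, which is $n^{-\nu/(\nu+1)}$ for the squared error. Jahn \cite{Jahn} showed that more is possible if $\E(Z_1,u_j)^2\asymp j^{-p}$ with $1<p<q+1$. The best spectral cut-off then has a worst-case mean squared error of order
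\begin{equation}\label{eq:e0}
n^{-e_0},\qquad e_0:=\frac{\nu}{\nu+1-\frac{p-1}{q}}.
\end{equation}
A discrepancy principle rescaled with the componentwise sample variances attains this rate in probability, up to a discretisation error and an arbitrarily small loss in the exponent.

The assumption in \cite{Jahn} says two things at once. The noise is concentrated in few directions, and these directions are the leading singular vectors of $K$. The first is a property of the measuring device alone. The second ties the device to the operator, and a mismatch of boundary conditions is enough to spoil it (Example \ref{ex:bm}). This leads to the question of the present paper: \emph{does noise that is concentrated in few directions allow faster rates when these directions are unrelated to the operator?} We measure concentration by the decay $\lambda_i(C)\lesssim i^{-r}$ of the eigenvalues of $C$, where $r$ may be much larger than $p$.

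The answer is no for the worst solution and, under a kurtosis bound, yes for a typical one. Suppose that the noise has a large variance in one direction of the span of $u_k,\dots,u_{2k-1}$. The worst solution puts all its energy at these frequencies into that direction. A solution with uncorrelated coefficients puts only a fraction of order $1/k$ there, so the direction can be discarded cheaply. Repeated measurements allow us to find it.

The gain is limited in two ways. It saturates when $r$ is large, and only about $n$ directions can be learned from $n$ measurements. We prove matching upper and lower bounds which account for both effects.

Section \ref{sec:main} contains three theorems and the method, and Section \ref{sec:proofs} contains the proofs. Two examples are worked out in Section \ref{sec:ex}, and Section \ref{sec:concl} lists what remains open.

\section{Main results}\label{sec:main}

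Throughout we fix $\nu,\rho,M>0$, $\kappa\ge3$ and
\[
1\le p<q+1,\qquad r\ge p,\qquad r>1 .
\]
Constants in $\lesssim$ and $\asymp$ depend only on these numbers and on $K$, and $n$ is sufficiently large. Let $\mathcal Z_{p,r}$ be the set of centred laws of $Z_1$ such that
\begin{align}
\sum_{j\ge k}\E(Z_1,u_j)^2&\le Mk^{1-p}&&\text{for all }k\in\N,\tag{N1}\label{N1}\\
\lambda_i(C)&\le Mi^{-r}&&\text{for all }i\in\N,\tag{N2}\label{N2}\\
\E(Z_1,u)^4&\le\kappa\left(\E(Z_1,u)^2\right)^2&&\text{for all }u\in\mathcal Y,\tag{N3}\label{N3}
\end{align}
where the eigenvalues are in decreasing order.

For $p>1$, condition \eqref{N1} is the summed form of the assumption in \cite{Jahn}. By Ky Fan's inequality it implies \eqref{N2} with $r=p$ and another constant. For $p=1$ it only bounds the total variance, so the eigenvectors of $C$ are completely free. Condition \eqref{N3} is required in \cite{Jahn} for $u=u_j$ only. It holds for Gaussian noise, and for linear images of independent centred variables with bounded kurtosis.

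The worst case is taken over the source set
\[
\mathcal X_{\nu,\rho}:=\{(K^*K)^{\nu/2}\xi:\ \|\xi\|\le\rho\}.
\]
For the average case, let $\mathcal A_{\nu,\rho}$ be the set of laws of random elements $\hat x=\sum_jx_jv_j$ with
\begin{equation}\label{eq:A}
\E[x_jx_{j'}]=0\quad(j\ne j'),\qquad \E x_j^2\le b_j^2,\qquad b_j:=\rho\,\sigma_j^{\nu}j^{-1/2}.
\end{equation}
A random solution is always independent of the errors. As an example, take an element of $\mathcal X_{\nu,\rho}$ for which $|(\xi,v_j)|$ is nonincreasing, and give its coefficients independent random signs. In both classes the (expected) squared approximation error at cut-off level $k$ is $O(k^{-\nu q})$.

We abbreviate
\[
\alpha:=\nu q,\qquad\beta:=q+1-p,\qquad\gamma:=\frac{p-1}{r-1}\in[0,1],\qquad r^*:=1+\frac q{\alpha+1},
\]
so that $e_0=\alpha/(\alpha+\beta)$. An estimator is a measurable function $X$ of $Y_1,\dots,Y_n$ with values in $\mathcal X$. The first result gives three situations in which the value of $r$ is irrelevant.

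\begin{theorem}\label{th:no}
In each of the following settings, $\inf_X\sup\E\|X-\hat x\|^2\asymp n^{-e_0}$.
\begin{itemize}
\item[(a)] $X$ is arbitrary, and the supremum is over $\mathcal Z_{p,r}$ and $\hat x\in\mathcal X_{\nu,\rho}$.
\item[(b)] $X$ depends only on $\bar Y_n$ and the sample variances $s_{j,n}^2=\frac1{n-1}\sum_i(Y_i-\bar Y_n,u_j)^2$, $j\in\N$, and the supremum is over $\mathcal Z_{p,r}$ and $\mathcal A_{\nu,\rho}$.
\item[(c)] $X$ is arbitrary, and the supremum is over $\mathcal A_{\nu,\rho}$ and all centred laws satisfying \eqref{N1} and \eqref{N2}, but not necessarily \eqref{N3}.
\end{itemize}
The lower bounds already hold for covariances of rank one.
\end{theorem}

Part (b) covers the method of \cite{Jahn} and every other rule built from the same statistics. A faster rate thus needs an average over solutions, more information from the sample, and some assumption beyond second moments. The main result gives the optimal rate when all three are present. Put
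\[
\varphi_n:=\begin{cases}
n^{-\frac{\alpha}{\alpha+q+1-r}}&r<r^*,\\[2pt]
n^{-\frac1r}\left(1+(1-\gamma)\log n\right)&r=r^*,\\[2pt]
n^{-\frac{\alpha+1-\gamma}{\alpha+1-\gamma+\beta}}&r>r^*,
\end{cases}
\qquad\qquad
\psi_n:=\varphi_n+\min\left(n^{-e_0},\,n^{-\frac{r\nu}{\nu+1}}\right).
\]
Let $\pi^*\in\mathcal A_{\nu,\rho}$ be the law under which the $x_j$ are independent and uniform on $[-b_j,b_j]$.

\begin{theorem}\label{th:main}
\begin{itemize}
\item[(a)] If the estimator may depend on the noise law, then
\[
\sup_{\mathcal Z_{p,r}}\ \inf_X\ \sup_{\mathcal A_{\nu,\rho}}\ \E\|X-\hat x\|^2\asymp\varphi_n .
\]
\item[(b)] If it may not, then
\[
\inf_X\ \sup_{\mathcal Z_{p,r}}\ \sup_{\mathcal A_{\nu,\rho}}\ \E\|X-\hat x\|^2\asymp\psi_n .
\]
\item[(c)] For every sequence of estimators $X_n$ and every sequence $a_n\to\infty$ there is a Gaussian law in $\mathcal Z_{p,r}$, not depending on $n$, such that for $\hat x\sim\pi^*$
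\[
\limsup_{n\to\infty}\ a_n\psi_n^{-1}\,\E\|X_n-\hat x\|^2=\infty .
\]
\end{itemize}
\end{theorem}

The rate $\psi_n$ has three regimes.
\begin{itemize}
\item If $r<r^*$ and $r\le\alpha+q$, then $\psi_n$ has the order \eqref{eq:e0} with $p$ replaced by $r$. The decay of the eigenvalues fully replaces the alignment with $K$.
\item If $r>r^*$, a few strong directions at high frequencies determine $\varphi_n$. For $p=1$ the rate saturates at $\varphi_n=n^{-1/r^*}$, however large $r$ is.
\item The second term of $\psi_n$ is due to directions which $n$ measurements cannot reveal. They act like deterministic noise of level $n^{-r/2}$. This term can dominate only if $r>\alpha+q$ and $\alpha<1$.
\end{itemize}

Comparing exponents shows that $\psi_n$ is smaller than $n^{-e_0}$ by a power of $n$ if and only if $r>p$ and $r\nu/(\nu+1)>e_0$. Otherwise $\psi_n\asymp n^{-e_0}$. The second condition follows from the first if $p=1$ or $(\nu+1)q\ge p$, and in particular if $\nu q\ge1$.

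The estimators behind Theorem \ref{th:main} use the parameters of the classes. Algorithm \ref{alg} does not. Let $P_\ell$, $\ell\ge0$, be the orthogonal projection onto
\[
\mathcal Y_\ell:=\operatorname{span}\{u_j:\ 2^\ell\le j<2^{\ell+1}\},\qquad\text{and let}\qquad\mathcal D_\ell:=\{0,1,2,4,\dots,2^\ell\}.
\]
We write $K^+$ for the generalised inverse, $K^+u_j=v_j/\sigma_j$. One half of the sample is used to sort the directions in each $\mathcal Y_\ell$ by their noise variance and to group them. The other half decides which groups are kept. Ties between eigenvalues are broken by a fixed measurable rule.

\begin{algorithm}
\caption{Thresholding along the principal components of the noise}\label{alg}
\begin{algorithmic}[1]
\STATE Given measurements $Y_1,\dots,Y_n$ and a number of blocks $\ell_n$;
\STATE Let $N$ be the largest power of two with $4N\le n$, and set $\tau_n:=15\log\log n$;
\STATE Set $D_i:=(Y_{2i}-Y_{2i-1})/\sqrt2$ for $i\le2N$, $\ \bar Y:=\frac1{2N}\sum_{i=2N+1}^{4N}Y_i$ and $X:=0$;
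\FOR{$\ell=0,\dots,\ell_n-1$}
\STATE \textit{Sort the directions}
\STATE Compute an orthonormal eigenbasis $w_1,\dots,w_{2^\ell}$ of $\frac1N\sum_{i=1}^NP_\ell D_i\otimes P_\ell D_i$ on $\mathcal Y_\ell$, with decreasing eigenvalues;
\STATE Let $Q_{\ell,d}$ be the orthogonal projection onto $\operatorname{span}\{w_i:i>d\}$;
\FOR{consecutive elements $d<d'$ of $\mathcal D_\ell$}
\STATE \textit{Compare with the estimated data error}
\STATE Set $\Pi:=Q_{\ell,d}-Q_{\ell,d'}$ and $\delta_\Pi^2:=\tau_nN^{-2}\sum_{i=N+1}^{2N}\|\Pi D_i\|^2$;
\STATE If $\|\Pi\bar Y\|>2\delta_\Pi$, set $X:=X+K^+\Pi\bar Y$;
\ENDFOR
\ENDFOR
\STATE $X_n:=X$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:adapt}
Let the noise law belong to $\mathcal Z_{p,r}$, and let $X_n$ be the output of Algorithm \ref{alg}. Assume that $2^{\ell_n\nu q}\ge n$ and $\ell_n\le\log^2n$ for large $n$. Then there are $L>0$ and events $\Omega_n$ depending only on the errors, with $\Prob(\Omega_n)\to1$ uniformly over $\mathcal Z_{p,r}$, such that the following holds.
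\begin{itemize}
\item[(a)] If $\hat x\sim\pi\in\mathcal A_{\nu,\rho}$, then $\E\left[\|X_n-\hat x\|^2\chi_{\Omega_n}\right]\le L\,\psi_n\log\log n$ for large $n$.
\item[(b)] For each fixed noise law and each $\pi\in\mathcal A_{\nu,\rho}$, $\pi$-almost every $\hat x$ satisfies
\[
\lim_{n\to\infty}\Prob\left(\|X_n-\hat x\|^2\le\psi_n\log^2n\ \middle|\ \hat x\right)=1 .
\]
\item[(c)] For every $\hat x\in\mathcal X_{\nu,\rho}$ and large $n$, $\ \|X_n-\hat x\|^2\chi_{\Omega_n}\le L\,n^{-e_0}\log\log n$ almost surely.
\end{itemize}
\end{theorem}

Part (b) has the form of the main theorem in \cite{Jahn}: the solution and the noise law are fixed, and the probability tends to one. Part (c) shows that the gain for typical solutions costs at most an iterated logarithm in the worst case.

\begin{remark}
The choice $\ell_n=\lfloor\log^2n\rfloor$ is admissible for all $\nu$, but uses more than polynomially many components. If $\nu\ge\nu_0$ is known, about $n^{1/(\nu_0q)}$ components suffice. All lower bounds refer to the summed condition \eqref{N1}, while the upper bounds apply in particular under the componentwise condition of \cite{Jahn} together with \eqref{N2} and \eqref{N3}.
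\end{remark}

We close this section with related work. Estimating the full covariance was suggested, without analysis, in the introduction of \cite{HJP}. Projecting out dominant noise directions is an established practice in magnetoencephalography \cite{UI}. Whitening with separate noise samples is analysed for matrix denoising in \cite{GLR}, and the benefit of learning a noise weight for regularisation in \cite{BBLT}. Random solutions of the type \eqref{eq:A} are common in average-case analysis, see e.g.\ \cite{BR}. The Bayesian rates for non-commuting operators in \cite{ALS,Mathe} assume a known covariance and a link condition, which determines the size of $C^{-1/2}K$ up to constants. No such condition holds on $\mathcal Z_{p,r}$.

The last step of Algorithm \ref{alg} is block thresholding as in \cite{Cai,CT}, applied in a learned basis. Lemma \ref{le:pca} is a fourth-moment version, based on \cite{Oliveira}, of bounds for principal component analysis such as those in \cite{MW}. To our knowledge, the rates $\varphi_n$ and $\psi_n$, their transitions, and the gap between them are new.

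\section{Proofs}\label{sec:proofs}

Note that $b_j^2\asymp j^{-\alpha-1}$. For the lower bounds we draw the solution, and sometimes the noise law, at random and bound the Bayes risk. Revealing additional variables to the estimator can only decrease this risk, and adding independent noise can only increase it. The letter $c$ denotes a positive constant that is chosen sufficiently small. We will reduce each lower bound to the following scalar problems.

\begin{lemma}\label{le:scalar}
Let $T$ be uniform on $[-b,b]$, let $U$ be independent of $T$, and let $f$ be measurable.
\begin{itemize}
\item[(i)] If $U$ is centred Gaussian with variance at least $\epsilon b^2$, then $\E(f(T+U)-T)^2\ge\epsilon'b^2$, where $\epsilon'>0$ depends only on $\epsilon>0$.
\item[(ii)] If $U=\pm t$ with equal probabilities and $|t|\le b/2$, then $\E(f(T+U)-T)^2\ge t^2/2$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), scaling and monotonicity in the variance reduce the claim to $b=1$ and variance $\epsilon$. The posterior then has a density, so its expected variance is positive. In (ii), the event $|T+U|\le b-|t|$ has probability $1-|t|/b\ge1/2$. On this event the posterior is uniform on two points at distance $2|t|$.
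\end{proof}

\subsection{Proof of Theorem \ref{th:no}}

Let $k:=\lceil n^{1/(\alpha+\beta)}\rceil$, so that $k^\beta/n\asymp k^{-\alpha}\asymp n^{-e_0}$. Consider the spectral cut-off of $\bar Y_n$ at level $k$. Its approximation error is $O(k^{-\alpha})$ in both solution classes. By \eqref{N1}, its variance is at most a constant times $n^{-1}\sum_{2^\ell\le k}2^{\ell(q+1-p)}\lesssim k^\beta/n$. This proves all three upper bounds.

For the lower bounds we take $Z_i=\zeta_iw$, where $\E\zeta_i=0$, $\E\zeta_i^2=1$, $w\in\operatorname{span}\{u_j:k\le j<2k\}$ and $\|w\|^2\le M(2k)^{1-p}$. Then \eqref{N1} and \eqref{N2} hold for every $r$, and \eqref{N3} holds if $\zeta_i$ is Gaussian.

(a) Let $\zeta_i$ be Gaussian and $w=\sqrt{M(2k)^{1-p}}\,u_k$. Let $\hat x=x_kv_k$, with $x_k$ uniform on $[-\rho\sigma_k^\nu,\rho\sigma_k^\nu]$. The sufficient statistic $(\bar Y_n,u_k)/\sigma_k$ equals $x_k$ plus Gaussian noise with variance of order $k^\beta/n\asymp\sigma_k^{2\nu}$. Lemma \ref{le:scalar}(i) gives the claim.

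(b) Let $\zeta_i$ be Gaussian, $\hat x\sim\pi^*$ and $w=h\sum_{k\le j<2k}\eta_ju_j$, where $h^2=ck^{-p}$ and the $\eta_j$ are independent random signs. We reveal $\zeta_1,\dots,\zeta_n$. These determine all $s_{j,n}^2$. Writing $\bar\zeta$ for their mean, we have for $k\le j<2k$
\[
\frac{(\bar Y_n,u_j)}{\sigma_j}=x_j+\eta_jt_j,\qquad t_j:=\frac{h\bar\zeta}{\sigma_j},\qquad t_j^2\asymp c\,n\bar\zeta^2\,b_j^2 .
\]
The event $1/2\le\sqrt n|\bar\zeta|\le1$ has a fixed positive probability. On it, $b_j\lesssim|t_j|\le b_j/2$ once $c$ is fixed sufficiently small. The pairs $(x_j,\eta_j)$ are independent, so Lemma \ref{le:scalar}(ii) shows that the Bayes risk is at least a constant times $\sum_{k\le j<2k}b_j^2\asymp k^{-\alpha}$.

(c) We use the same construction with a rare large value, a device that goes back to \cite{BS}. Let $\zeta_i=(2n-1)^{1/2}$ with probability $1/(2n)$, and $\zeta_i=-(2n-1)^{-1/2}$ otherwise. With probability at least $1/2$, all $\zeta_i$ take the second value. Then $Y_1=\dots=Y_n=\bar Y_n$ and $1/2\le\sqrt n|\bar\zeta|\le1$, and the argument of (b) applies to every estimator. \qed

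\subsection{Proof of the upper bounds in Theorem \ref{th:main}}

We use $N$, $D_i$, $\bar Y$ and $Q_{\ell,d}$ from Algorithm \ref{alg}, now for all $\ell\ge0$. Note that $N\asymp n$. The $D_i$ are i.i.d., centred and independent of $\hat x$, with covariance $C$. They satisfy \eqref{N3}, because
\[
\E(D_1,u)^4=\tfrac12\E(Z_1,u)^4+\tfrac32\left(\E(Z_1,u)^2\right)^2\qquad\text{and}\qquad\kappa\ge3 .
\]
Let $C_\ell$ be the restriction of $P_\ell CP_\ell$ to $\mathcal Y_\ell$. By \eqref{N1}, \eqref{N2} and the min-max principle,
\begin{equation}\label{eq:block}
\tr C_\ell\le M2^{\ell(1-p)},\qquad\sum_{i>d}\lambda_i(C_\ell)\lesssim(d+1)^{1-r}\quad(d\ge0).
\end{equation}
We first show that the empirical principal components are as good as the true ones, up to a constant.

\begin{lemma}\label{le:pca}
Let $c_0:=1/(588\kappa)$. For all $\ell$ and all integers $0\le d\le\min(2^\ell,c_0N)$,
\[
\E\tr(Q_{\ell,d}C)\lesssim(d+1)^{1-r}.
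\]
\end{lemma}

\begin{proof}
We use Theorem 3.1 of \cite{Oliveira}. It states that if $W_1,\dots,W_N$ are i.i.d.\ in $\R^d$, with second moment matrix $\Sigma$, and satisfy \eqref{N3}, then with probability at least $1-\delta$
\[
\frac1N\sum_{i=1}^NW_i\otimes W_i\succeq\left(1-7\sqrt{\frac{\kappa(d+2\log(2/\delta))}{N}}\right)\Sigma .
\]
The case $d=0$ is clear from \eqref{eq:block}. For $d\ge1$, let $H$ be the projection onto the span of the first $d$ eigenvectors of $C_\ell$, and put $H':=P_\ell-H$ and $Q:=Q_{\ell,d}$. Define
\[
T:=\tr(H'C)=\sum_{i>d}\lambda_i(C_\ell),\qquad\hat T:=\frac1N\sum_{i=1}^N\|H'D_i\|^2,
\]
so that $\E\hat T=T$. Applying the cited result to $W_i=HD_i$ with $\delta=2e^{-c_0N}$, we get $\frac1N\sum_iHD_i\otimes HD_i\succeq\frac12HCH$ with probability at least $1-2e^{-c_0N}$.

We have $P_\ell CP_\ell=HCH+H'CH'$ and $QH=Q-QH'$. On the event above this gives
\[
\tr(QC)\le\frac2N\sum_{i=1}^N\|QHD_i\|^2+T\le\frac4N\sum_{i=1}^N\|QD_i\|^2+4\hat T+T\le8\hat T+T .
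\]
In the last step we used that $Q$ minimises $\sum_i\|QD_i\|^2$ among the orthogonal projections onto subspaces of $\mathcal Y_\ell$ of dimension $2^\ell-d$, and that $H'$ is such a projection.

Off the event we use $\tr(QC)\le M$. Hence $\E\tr(QC)\le9T+2Me^{-d}$, and \eqref{eq:block} completes the proof.
\end{proof}

The cost of discarding $d$ directions in block $\ell$ is measured by
\[
F_{\ell,d}:=2^{\ell q}\left(\|(P_\ell-Q_{\ell,d})\hat y\|^2+\frac{\tr(Q_{\ell,d}C)}{N}\right).
\]
Two frequencies will be important. For a sample size $m$ we put
\[
k_1(m):=m^{\frac1{\alpha+q+1-r}}\quad(\text{if }r<\alpha+q+1),\qquad k_2(m):=m^{\frac1{\alpha+q+1-r\gamma}}=m^{\frac1{\alpha+1-\gamma+\beta}},
\]
where we used $r\gamma=\gamma+p-1$. Whenever $k_1$ is defined, $k_2\le k_1$.

\begin{proposition}\label{pr:cost}
There are $d_\ell\in\mathcal D_\ell$, depending only on $N$ and the parameters, such that $d_\ell=2^\ell$ whenever $2^{\ell\alpha}\ge N$, and such that $F^{(N)}:=\sum_{\ell\ge0}F_{\ell,d_\ell}$ satisfies
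\[
\E F^{(N)}\lesssim\psi_N
\]
uniformly over $\mathcal Z_{p,r}$ and $\mathcal A_{\nu,\rho}$. If the $Q_{\ell,d}$ are formed from the eigenvectors of $C_\ell$ instead, the same holds with $\varphi_N$ in place of $\psi_N$.
\end{proposition}

\begin{proof}
Write $k=2^\ell$. By \eqref{eq:A}, the second moment operator of $P_\ell\hat y$ is diagonal, with entries $O(k^{-\alpha-q-1})$. The projection $P_\ell-Q_{\ell,d}$ has rank $d$ and is independent of $\hat y$. Therefore
\begin{equation}\label{eq:F}
\E F_{\ell,d}\lesssim d\,k^{-\alpha-1}+\frac{k^q}{N}\,\E\tr(Q_{\ell,d}C).
\end{equation}
We compare three choices of $d$. The choice $d=k$ gives the bound $k^{-\alpha}$, and $d=0$ gives $k^\beta/N$ by \eqref{eq:block}. For the third choice put
\[
t_0:=\left(\frac{k^{\alpha+q+1}}{N}\right)^{1/r},\qquad g(k):=t_0k^{-\alpha-1}=\frac{k^qt_0^{1-r}}{N}=N^{-1/r}k^{(\alpha+1)(r^*/r-1)},
\]
and let $d$ be the largest element of $\mathcal D_\ell$ not exceeding $t:=\min(t_0,c_0N)$. Either $d=k$, so that $Q_{\ell,d}=0$, or $d+1\ge t/2$. In both cases \eqref{eq:F} and Lemma \ref{le:pca} give
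\[
\E F_{\ell,d}\lesssim g(k)+k^qN^{-r}.
\]

For $k^\alpha<N$ let $d_\ell$ be the choice with the smallest of the three bounds. For the remaining blocks let $d_\ell=k$. These contribute $O(1/N)=O(\varphi_N)$. With sums over $k\in\{1,2,4,\dots\}$ we obtain $\E F^{(N)}\lesssim\varphi_N+S_1+S_2$, where
\[
S_1:=\sum_k\min\left(k^{-\alpha},\frac{k^\beta}N,g(k)\right),\qquad S_2:=\sum_k\min\left(k^{-\alpha},\frac{k^\beta}N,k^qN^{-r}\right).
\]
With the true eigenvectors, \eqref{eq:block} replaces Lemma \ref{le:pca}. We may then take $t=t_0$, and $S_2$ does not appear.

The dyadic sum of the minimum of an increasing and a decreasing power is at most a constant times their common value at the point where they cross. This gives $S_2\lesssim\min(N^{-e_0},N^{-r\nu/(\nu+1)})$. For $S_1$, write $k_1=k_1(N)$ and $k_2=k_2(N)$. We have $t_0=k_1$ at $k=k_1$, and $t_0=k_2^\gamma$ at $k=k_2$. Hence
\[
g(k_1)=k_1^{-\alpha},\qquad g(k_2)=k_2^{\gamma-\alpha-1}=\frac{k_2^\beta}{N}.
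\]
If $r<r^*$, then $g$ increases and $S_1\lesssim k_1^{-\alpha}=\varphi_N$. If $r>r^*$, then $g$ decreases and $S_1\lesssim k_2^{\gamma-\alpha-1}=\varphi_N$.

If $r=r^*$, then $g\equiv N^{-1/r}$. The terms with $k\le k_2$ or $k\ge k_1$ sum to $O(N^{-1/r})$. There are at most $1+\log_2(k_1/k_2)\lesssim1+(1-\gamma)\log N$ other terms. So $S_1\lesssim\varphi_N$ in this case as well.
\end{proof}

Now let $X:=\sum_\ell K^+Q_{\ell,d_\ell}\bar Y$, which is a finite sum. The operator $K^+$ maps the spaces $\mathcal Y_\ell$ to mutually orthogonal spaces, and its squared norm on $\mathcal Y_\ell$ is of order $2^{\ell q}$. The error $\bar Y-\hat y$ has covariance $C/(2N)$ and is independent of the projections. Consequently
\[
\E\|X-\hat x\|^2\lesssim\sum_\ell2^{\ell q}\,\E\|Q_{\ell,d_\ell}\bar Y-P_\ell\hat y\|^2\le\E F^{(N)} .
\]
The two versions of Proposition \ref{pr:cost} give the upper bounds in (a) and (b). \qed

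\subsection{Proof of the lower bounds in Theorem \ref{th:main}}

In this subsection $\hat x\sim\pi^*$ and all noise laws are Gaussian, so that \eqref{N3} holds. We write $k_1=k_1(n)$ and $k_2=k_2(n)$.

\subsubsection{Known covariance}

We place each eigenvalue of $C$ at a frequency where it hides one coefficient of the solution. Put $i_0:=\lceil k_2^\gamma\rceil$, and for $i\ge i_0$ let
\[
m_i:=(ni^r)^{\frac1{\alpha+q+1}},\qquad j_i:=i+\lceil m_i\rceil,\qquad C^{(n)}:=c\sum_{i\ge i_0}i^{-r}\,u_{j_i}\otimes u_{j_i}.
\]
The $j_i$ are strictly increasing, and \eqref{N2} holds if $c\le M$. To check \eqref{N1}, note that $i\ge k_2^\gamma$ implies
\[
m_i^{\gamma(\alpha+q+1)}=k_2^{\gamma(\alpha+q+1-r\gamma)}\,i^{r\gamma}\le i^{\alpha+q+1}.
\]
So $m_i^\gamma\le i$ and $j_i^\gamma\le3i$. Given $k$, let $i$ be the first index with $j_i\ge k$. The left hand side of \eqref{N1} is then at most a constant times
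\[
c\,i^{1-r}\lesssim c\,j_i^{\gamma(1-r)}=c\,j_i^{1-p}\le c\,k^{1-p}.
\]
Thus the law belongs to $\mathcal Z_{p,r}$ for small $c$.

The coordinates are independent. The sufficient statistic for $x_{j_i}$ is $(\bar Y_n,u_{j_i})/\sigma_{j_i}$, and its noise variance is
\[
\frac{c\,i^{-r}}{n\sigma_{j_i}^2}\asymp j_i^q\,m_i^{-\alpha-q-1}\ge j_i^{-\alpha-1}\asymp b_{j_i}^2 .
\]
By Lemma \ref{le:scalar}(i), the Bayes risk is at least a constant times
\[
B_n:=\sum_{i\ge i_0}\max(i,m_i)^{-\alpha-1}.
\]
We bound $B_n$ from below in three ways.
\begin{itemize}
\item If $r<\alpha+q+1$, then $m_i\le i$ exactly for $i\ge k_1$. Since $k_1\ge k_2^\gamma$, we get $B_n\gtrsim k_1^{-\alpha}$.
\item For $i_0\le i<2i_0$ we have $i\lesssim k_2$ and $m_i\asymp k_2$. So $B_n\gtrsim k_2^{\gamma-\alpha-1}$.
\item If $r=r^*$, the terms with $i_0\le i\le k_1$ equal $n^{-1/r}/i$. Since $k_1/k_2^\gamma\ge k_1^{1-\gamma}$, we get $B_n\gtrsim(1-\gamma)n^{-1/r}\log n$. Also $k_1^{-\alpha}=n^{-1/r}$ in this case.
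\end{itemize}
Hence $B_n\gtrsim\varphi_n$ in all cases, which completes the proof of (a).

\subsubsection{Unknown covariance}

The risk in (b) is at least the risk in (a). It remains to bound it from below by the second term of $\psi_n$.

If $r\le\alpha+q$, then
\[
r(\alpha+q+1-r)-(\alpha+q)=(r-1)(\alpha+q-r)\ge0,
\]
and so $B_n\gtrsim k_1^{-\alpha}\ge n^{-r\nu/(\nu+1)}$. We may therefore assume $r>\alpha+q$. Put
\[
k=k(n):=\left\lceil\max\left(n^{\frac r{\alpha+q}},n^{\frac1{\alpha+\beta}}\right)\right\rceil .
\]
Then $k^{-\alpha}\asymp\min(n^{-e_0},n^{-r\nu/(\nu+1)})$, and $2n+1\le k$ for large $n$.

We let the noise lie in a random subspace whose dimension is twice the sample size. Let $G$ be a $k\times(2n+1)$ matrix of independent standard Gaussian entries, with rows $g_j$, $k\le j<2k$. Let $z_1,\dots,z_n$ be standard Gaussian vectors in $\R^{2n+1}$, independent of each other and of $G$, and set
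\[
Z_i:=h\sum_{k\le j<2k}(g_j,z_i)\,u_j,\qquad h^2:=c\,k^{-\alpha-q-1}.
\]
Given $G$, the $Z_i$ are i.i.d.\ Gaussian with covariance $C_G=h^2GG^T$ in these coordinates.

By \cite[Theorem II.13]{DS}, $\Prob(\|G\|>\sqrt k+\sqrt{2n+1}+t)\le e^{-t^2/2}$ for $t>0$. So the event $\mathcal G:=\{\|G\|\le3\sqrt k\}$ has probability at least $1-e^{-k/2}$. On $\mathcal G$ the definition of $k$ gives
\begin{equation}\label{eq:CG}
\operatorname{rank}C_G\le3n,\qquad\|C_G\|\le9ck^{-\alpha-q}\le9cn^{-r},\qquad\tr C_G\le27c\min(n^{1-r},k^{1-p}).
\end{equation}
Thus the conditional law belongs to $\mathcal Z_{p,r}$ on $\mathcal G$, if $c$ is small.

Now we reveal $z_1,\dots,z_n$, but not $G$. Let $A$ be the Gram matrix of the $z_i$ and $\mathbf 1:=(1,\dots,1)^T\in\R^n$. Given the $z_i$ and $\hat x$, the vectors $((Y_i,u_j))_{i\le n}$, $k\le j<2k$, are independent and Gaussian, with mean $\sigma_jx_j\mathbf 1$ and covariance $h^2A$. The sufficient statistic for $x_j$ therefore equals $x_j$ plus Gaussian noise with variance
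\[
\frac{h^2}{\sigma_j^2\,\mathbf 1^TA^{-1}\mathbf 1}.
\]
The matrix $A$ is a standard $n\times n$ Wishart matrix with $2n+1$ degrees of freedom. The formula for the mean of its inverse (see \cite[Section 3.2]{Muirhead}) gives $\E A^{-1}=I/n$. So $\E[\mathbf 1^TA^{-1}\mathbf 1]=1$, and with probability at least $1/2$ all these variances are at least $h^2/(2\sigma_j^2)\asymp b_j^2$.

For an estimator $X$, let $\tilde x_j$ be the point of $[-b_j,b_j]$ closest to $(X,v_j)$, and put
\[
\mathcal L:=\sum_{k\le j<2k}(\tilde x_j-x_j)^2\le\|X-\hat x\|^2 .
\]
Lemma \ref{le:scalar}(i) gives $\E\mathcal L\gtrsim k^{-\alpha}$. Since also $\mathcal L\lesssim k^{-\alpha}$ surely, we obtain
\begin{equation}\label{eq:L}
\E[\mathcal L\mid\mathcal G]\gtrsim k^{-\alpha}
\end{equation}
for large $n$. This proves (b).

\begin{remark}
In both constructions, the clipped loss on the noisy coordinates is surely bounded by a constant multiple of its expectation. The lower bounds therefore persist if an event of uniformly vanishing probability is removed, as in Theorem \ref{th:adapt}(a).
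\end{remark}

\subsubsection{A fixed noise law}

The two terms of $\psi_n$ are powers of $n$, up to a logarithm. So at least one of the following cases occurs.

\emph{Case 1: $B_n\gtrsim\psi_n$.} For $s\in\N$ let $\epsilon_s:=2^{-s(r+1)}$. By Lemma \ref{le:scalar}(i), the Bayes risk for $n$ measurements with covariance $\epsilon_sC^{(n)}$ is at least $c_s\psi_n$, where $c_s>0$ does not depend on $n$. Choose $n_1<n_2<\dots$ with $a_{n_s}c_s\ge s$, and let
\[
C:=\sum_{s\ge1}\epsilon_sC^{(n_s)}.
\]
Then \eqref{N1} holds because $\sum_s\epsilon_s\le1$. Given $i$, consider the first $\lceil i2^{-s}\rceil-1$ eigenvectors of $C^{(n_s)}$, for all $s$. Their total number is less than $i$. Restricting to their orthogonal complement and using the min-max principle gives
\[
\lambda_i(C)\le\sum_{s\ge1}\epsilon_sM(i2^{-s})^{-r}=Mi^{-r}.
\]
At sample size $n_s$ the other summands act as additional independent noise. Hence $a_{n_s}\psi_{n_s}^{-1}\E\|X_{n_s}-\hat x\|^2\ge s$.

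\emph{Case 2: $r>\alpha+q$ and $k(n)^{-\alpha}\gtrsim\psi_n$.} Choose $n_s$ with $n_1$ large, $n_{s+1}\ge2n_s$ and $k(n_{s+1})\ge2k(n_s)$. Take independent matrices $G_s$ as above for $n=n_s$, each conditioned on its event $\mathcal G$. Let $C:=\sum_sC_{G_s}$. The summands act on mutually orthogonal subspaces.

We check the conditions with \eqref{eq:CG}. Given $i$, the summands with $6n_s<i$ have total rank less than $i$, and the others have norm at most $9c(i/6)^{-r}$. The tail sum in \eqref{N1} from index $k$ on is at most
\[
27c\sum_{s:\,2k(n_s)>k}\min\left(n_s^{1-r},k(n_s)^{1-p}\right)\lesssim c\,k^{1-p}.
\]
Here we sum the second argument if $p>1$, and the first if $p=1$. So every realisation gives a law in $\mathcal Z_{p,r}$, if $c$ is small.

Let $\mathcal L_s$ be the clipped loss of $X_{n_s}$ on the $s$-th subspace, and put $f_s:=k(n_s)^\alpha\,\E[\mathcal L_s\mid G_1,G_2,\dots]$. The $f_s$ are uniformly bounded, and $\inf_s\E f_s>0$ by \eqref{eq:L}. By Fatou's lemma, $\E\limsup_sf_s>0$. Some realisation of $(G_s)_s$ therefore has $\limsup_sf_s>0$, and (c) follows. \qed

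\subsection{Proof of Theorem \ref{th:adapt}}

Algorithm \ref{alg} examines at most $\ell_n^2\le\log^4n$ projections $\Pi$. Let $\Omega_n$ be the event that all of them satisfy
\begin{equation}\label{eq:Omega}
\|\Pi(\bar Y-\hat y)\|^2\le\delta_\Pi^2\le\frac{2\tau_n\tr(\Pi C)}{N}.
\end{equation}
This event depends only on the errors.

\begin{lemma}\label{le:Omega}
$\Prob(\Omega_n)\to1$ uniformly over $\mathcal Z_{p,r}$.
\end{lemma}

\begin{proof}
We condition on $Z_1,\dots,Z_{2N}$, which fixes the projections. Consider one of them and put $V:=\tr(\Pi C)$. If $V=0$, all terms in \eqref{eq:Omega} vanish almost surely, so let $V>0$.

Expanding in an orthonormal basis and using the Cauchy--Schwarz inequality and \eqref{N3}, we get $\E\|\Pi Z_i\|^4\le\kappa V^2$ for $i>2N$, and $\E\|\Pi D_i\|^4\le\kappa V^2$ for $i>N$. By Chebyshev's inequality,
\begin{equation}\label{eq:var}
\frac{\tau_nV}{2N}\le\delta_\Pi^2\le\frac{2\tau_nV}{N}
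\end{equation}
with probability at least $1-4\kappa/N$.

Put $m:=2N$, and let $W_i:=\Pi Z_{m+i}/\sqrt V$ and $W_i':=W_i\chi_{\{\|W_i\|\le m^{1/3}\}}$ for $i\le m$. With probability at least $1-\kappa m^{-1/3}$ we have $W_i=W_i'$ for all $i$. Moreover $\|\E W_i'\|\le\kappa/m$.

We now use Bernstein's inequality in Hilbert space, which follows from \cite[Theorem 3.4]{Pinelis}. For independent centred summands of norm at most $a$ and total variance at most $v$, the norm of the sum exceeds $t$ with probability at most $2\exp(-t^2/(2v+2at/3))$. We apply this to $W_i'-\E W_i'$, with $a=2m^{1/3}$, $v=m$ and $t=\sqrt{\tau_nm}-\kappa$. For large $n$ the bound is at most $2e^{-\tau_n/3}=2\log^{-5}n$.

Outside these exceptional events $\|\sum_iW_i\|^2\le\tau_nm$, that is, $\|\Pi(\bar Y-\hat y)\|^2\le\tau_nV/(2N)$. Together with \eqref{eq:var} this gives \eqref{eq:Omega}. A union bound over the projections shows that $\Prob(\Omega_n^c)\lesssim1/\log n$.
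\end{proof}

We now work on $\Omega_n$. If a projection $\Pi$ is kept, then $\|\Pi(KX_n-\hat y)\|\le\delta_\Pi<\|\Pi\hat y\|$. If it is discarded, then $\|\Pi(KX_n-\hat y)\|=\|\Pi\hat y\|\le3\delta_\Pi$. In both cases
\[
\|\Pi(KX_n-\hat y)\|^2\le9\min\left(\|\Pi\hat y\|^2,\ \frac{2\tau_n\tr(\Pi C)}N\right).
\]
Fix $\ell<\ell_n$ and $d\in\mathcal D_\ell$. We use the first argument of the minimum for the projections that add up to $P_\ell-Q_{\ell,d}$, and the second for those that add up to $Q_{\ell,d}$. This gives
\[
2^{\ell q}\|P_\ell(KX_n-\hat y)\|^2\le18\tau_nF_{\ell,d}.
\]
For $\ell\ge\ell_n$ the left hand side equals $F_{\ell,2^\ell}$. Summing over $\ell$, we obtain
\begin{equation}\label{eq:oracle}
\|X_n-\hat x\|^2\chi_{\Omega_n}\lesssim\tau_n\sum_{\ell\ge0}F_{\ell,d_\ell}
\end{equation}
for every choice of $d_\ell\in\mathcal D_\ell$ with $d_\ell=2^\ell$ for $\ell\ge\ell_n$.

(a) Since $2^{\ell_n\alpha}\ge n$, the choice of Proposition \ref{pr:cost} is allowed in \eqref{eq:oracle}. Taking expectations gives the claim.

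(b) By Proposition \ref{pr:cost}, the series
\[
\sum_{s\ge1}s^{-3/2}\,\psi_{2^s}^{-1}\,\E\left[F^{(2^s)}\mid\hat x\right]
\]
has finite expectation. For $\pi$-almost every $\hat x$ its terms are therefore bounded. Since $N$ is a power of two, this means $\E[F^{(N)}\mid\hat x]\le C(\hat x)\,\psi_n\log^{3/2}n$ with $C(\hat x)<\infty$. By \eqref{eq:oracle} and Markov's inequality,
\[
\Prob\left(\|X_n-\hat x\|^2>\psi_n\log^2n\ \middle|\ \hat x\right)\lesssim\Prob(\Omega_n^c)+\frac{C(\hat x)\,\tau_n}{\sqrt{\log n}}\to0 .
\]

(c) Take $d_\ell=0$ if $2^\ell\le N^{1/(\alpha+\beta)}$, and $d_\ell=2^\ell$ otherwise. By \eqref{eq:block}, the blocks of the first kind contribute $O(N^{-e_0})$ to the sum in \eqref{eq:oracle}. The others contribute at most a constant times $\sum_{j>N^{1/(\alpha+\beta)}}(\hat x,v_j)^2$, which is $O(N^{-e_0})$ on $\mathcal X_{\nu,\rho}$. \qed

\section{Worked examples}\label{sec:ex}

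The numbers in this section are computed from the theorems; they are not simulation results. The first example shows that $r>p$ occurs for a standard operator and a standard noise process.

\begin{example}\label{ex:bm}
Let $K$ be the inverse of $-d^2/dt^2$ on $L^2(0,1)$ with Dirichlet conditions. Up to sign, this is the operator behind the test problem `deriv2' used in \cite{Jahn}. Here $u_j(t)=\sqrt2\sin(j\pi t)$ and $q=4$.

Let $Z_1(t)=\int_0^tB(s)\,ds$ for a Brownian motion $B$. Then $C=J^2(J^2)^*$, where $J$ is the integration operator, so $\lambda_i(C)\lesssim i^{-4}$. Integration by parts gives
\[
(Z_1,u_j)=\frac{\sqrt2\,(-1)^{j+1}}{j\pi}Z_1(1)-\frac{\sqrt2}{(j\pi)^2}\int_0^1\sin(j\pi t)\,dB(t),
\]
so $\E(Z_1,u_j)^2\asymp j^{-2}$. Thus $p=2$ and $r=4$. The gap arises because the noise does not vanish at $t=1$.

Take $\nu=1/4$ and $\hat x\sim\pi^*$. The best spectral cut-off has mean squared error of order $\min_k(k^{-1}+k^3/n)\asymp n^{-1/4}$, as in \eqref{eq:e0}. On the other hand $r^*=3$ and $\gamma=1/3$, so Theorems \ref{th:main} and \ref{th:adapt} give upper bounds with $\psi_n\asymp n^{-5/14}$.
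\end{example}

\begin{example}
Let $q=1$, $\nu=1/4$ and $p=1$, so that nothing is assumed about the eigenvectors of $C$. All three regimes occur. The exponent of $\psi_n$ is $1/(9-4r)$ for $r\le5/4$, then $r/5$ up to $r=25/9$, and $5/9$ from there on. Not knowing the covariance costs a power of $n$ exactly for $5/4<r<25/9$. Table \ref{tab} lists some values.
\end{example}

\begin{table}[hbt!]
\centering
\caption{Exponent $e$ of the optimal mean squared error $n^{-e}$ for $q=1$, $\nu=1/4$ and $p=1$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$r$ & $9/8$ & $5/4$ & $3/2$ & $2$ & $3$\\
\midrule
worst case & $1/5$ & $1/5$ & $1/5$ & $1/5$ & $1/5$\\
average case, unknown covariance & $2/9$ & $1/4$ & $3/10$ & $2/5$ & $5/9$\\
average case, known covariance & $2/9$ & $1/4$ & $1/3$ & $5/9$ & $5/9$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:concl}

We have separated two properties of the noise that are combined in \cite{Jahn}. Over the classes considered here, only its decay along the singular vectors matters for the worst solution. For typical solutions and noise of bounded kurtosis, the decay of its own eigenvalues matters as well, and Theorem \ref{th:main} gives the exact order of the gain.

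The rates are optimal over classes of noise laws, and a particular covariance may allow more. We have not decided whether the factor $\log\log n$ in Theorem \ref{th:adapt} is necessary, or whether \eqref{N3} can be weakened to the componentwise condition of \cite{Jahn}. The method needs the spectral subspaces $\mathcal Y_\ell$, and the analysis is limited to polynomially decaying singular values.

\end{document}
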